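# A Short Proof and a Correction of the Parent Set Bound for MDL Learning Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper re-examines the theorem in [Tian, 2000] that a Bayesian network with the best minimum description length (MDL) score on $N$ cases has no parent set larger than $\lfloor \log \frac{2N}{\log N} \rfloor$. With logarithms to base 2, that statement is false for infinitely many $N$, including $N=14$. We prove the corrected bound $\lfloor \log (1+\frac{2N}{\log N}) \rfloor$ by one chain of inequalities, whose only tool is the inequality of arithmetic and geometric means. The original bound follows for all but a sparse set of sample sizes, and for all sample sizes if its inner logarithm is read as natural. We also determine the exact maximum size of a parent set for every $N\ge4$, and hence exactly when the original statement is true.

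## 1 Introduction

Exact methods for learning Bayesian network structures typically score the candidate parent sets of each variable before choosing among them. The number of candidates is exponential, so it is valuable to know in advance that large ones cannot be chosen. For the MDL score, Theorem 1 of [Tian, 2000] asserts that a best scored network has at most

$$D=\Big\lfloor \log \frac{2N}{\log N} \Big\rfloor \tag{1}$$

parents per variable, where $N$ is the sample size. The theorem has since been used to discard parent sets without scoring them [Yuan and Malone, 2012].

In this paper we give a short proof of the bound, in a corrected form. **We do not prove (1) as printed, because in base 2 it is false.** We prove the bound with $1+\frac{2N}{\log N}$ in place of $\frac{2N}{\log N}$. A slight refinement of the same argument gives (1) at every sample size for which it is true, and we give a counterexample at every other sample size.

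The proof of the bound is a simplification by removal. Its central comparison, with the empty parent set, already appears in [Tian, 2000]. What we dispense with is the search algorithm used there and the pruning theorems used in later proofs. To our knowledge, the counterexamples and the exact maximum are new.

Section 2 fixes the notation and Section 3 discusses the earlier proofs. Section 4 contains the whole proof of the bound. Section 5 finds the exact maximum, and Section 6 works out small cases. Section 7 concludes.

## 2 The Learning Problem

We are given a complete database of $N\ge2$ cases over finitely many discrete variables. Each variable $X$ has $r_X\ge2$ states. Throughout, $\log$ is to base 2, $\ln$ is the natural logarithm, and

$$c=\frac{\log N}{2}.$$

For a variable $X$ and a set $S$ of other variables, let $N_s$ count the cases in which $S=s$, and let $N_{x,s}$ count those in which also $X=x$. The local score is

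$$MDL(X|S)=H(X|S)+c\,(r_X-1)\prod_{Y\in S}r_Y, \tag{2}$$

$$H(X|S)=\sum_{x,s}N_{x,s}\log\frac{N_s}{N_{x,s}}, \tag{3}$$

where terms with $N_{x,s}=0$ are omitted. Every term of (3) is nonnegative.

The score of a directed acyclic graph is the sum of the local scores of its variables given their parents. A network is *optimal* if it minimizes this sum, either among all such graphs or among those consistent with a given variable ordering. The theorems below hold in both settings. Changing the base of the logarithms in the score multiplies it by a positive constant, so the optimal networks do not depend on the base.

## 3 Previous Work

[Bouckaert, 1994, Theorem 3.3] states that, for $N\ge10$, a network with a parent set of $\log N$ or more variables is not optimal. A logarithmic bound is also obtained in [de Campos and Ji, 2011].

[Tian, 2000] obtained (1) from the depth of a branch-and-bound search, which extends that of [Suzuki, 1996]. The argument starts from the pruning condition of the search and bounds the incumbent score by the score of the empty parent set. It then applies bounds on the entropy terms, and arrives at

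$$2^d\le1+\frac{2N}{\log N}$$

for every visited parent set of size $d$ (equation (27) of that paper). The next step drops the summand 1 before rounding down, and this step is invalid. The algorithm itself is unaffected, since its pruning test does not use (1).

[de Campos et al., 2018, Corollary 1] proved that some optimal network has at most $\lceil\log\frac{2N}{\log N}\rceil$ parents per variable. This statement is correct, and for most $N$ it exceeds (1) by one. It is deduced from a mutual information lemma, two pruning theorems and a variable-specific bound. Those intermediate results are useful for pruning, but the bound on parent sets does not require them.

## 4 The Bound on Parent Sets

Let $X$ be a variable with $r$ states, and let $S$ be its parent set in an optimal network, with $|S|=d$.

Assign to each case the number $N/N_x$, where $x$ is the value of $X$ in that case and $N_x$ is the number of cases with that value. By (3), the geometric mean of these $N$ numbers is $2^{H(X|\emptyset)/N}$. Their arithmetic mean is the number of values of $X$ that occur, which is at most $r\le2^{r-1}$. Hence

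$$H(X|\emptyset)\le N\log r\le(r-1)N. \tag{4}$$

Deleting all edges into $X$ leaves an admissible network and changes no other local score. Therefore

$$c\,(r-1)\,2^d\;\le\;MDL(X|S)\;\le\;MDL(X|\emptyset)\;\le\;(r-1)(N+c). \tag{5}$$

Dividing by $c\,(r-1)$ gives $2^d\le1+N/c$. This proves the following theorem.

**Theorem 1** *For every $N\ge2$, every parent set of every optimal network contains at most $\lfloor\log(1+\frac{2N}{\log N})\rfloor$ variables.*

We now compare this with the earlier statements. Write $L=2N/\log N$.

- The bound of Theorem 1 equals (1) unless the interval $(L,L+1]$ contains a power of two. In that case it equals $D+1$.
- Since $L>1$, the inequality $2^d\le1+L$ gives $2^{d-1}<L$, and so $d\le\lceil\log L\rceil$. This is the bound of [de Campos et al., 2018], now for every optimal network.
- [Tian, 2000] does not specify the base of the logarithms. If the denominator in (1) is read as $\ln N$ and the outer logarithm as binary, then (1) holds for all $N\ge2$. Indeed, $\ln N\le N/e$ and $1/e+2\ln2<2$, so
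$$2^d\le1+L=\frac{\ln N+2N\ln2}{\ln N}<\frac{2N}{\ln N}.$$

## 5 Tightness Analysis

In this section we find the largest parent set that an optimal network can have, and thereby show that the correction is necessary. We assume $N\ge4$, so that $c\ge1$.

Let $h(p)=-p\log p-(1-p)\log(1-p)$ and

$$B=N\,h\Big(\frac{\lfloor N/2\rfloor}{N}\Big). \tag{6}$$

Since $h$ is concave and symmetric about $1/2$, $B$ is the largest value of $H(X|\emptyset)$ for a binary variable $X$. We have $B=N$ for even $N$, and $0.9N<N\,h(1/3)\le B\le N$ in general.

For $r\ge3$ we have $\log r\le0.8(r-1)$, because $\frac{\log r}{r-1}$ is decreasing and $\log3<1.6$. So (4) improves to $H(X|\emptyset)\le(r-1)B$ for every $r\ge2$. The chain (5) then gives

$$c\,(2^d-1)\le B. \tag{7}$$

Equality in (7) is impossible for $d\ge1$:

- For even $N$, equality reads $N^{2^d-1}=2^{2N}$. Then $N=2^k$ and $k(2^d-1)=2^{k+1}$. This forces $d=1$ and $k=2^{k+1}$, which has no solution.
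- For odd $N=2a+1$, equality reads $N^{2^d-1}a^{2a}(a+1)^{2a+2}=N^{2N}$. But $a+1\ge2$ is coprime to $N$.

Now fix any $d\ge1$ satisfying (7). Then

$$c\,2^d<B+c, \tag{8}$$

and $2^d\le N$ because $c\ge1$. We construct a database on which every optimal network has a parent set of size $d$.

The construction uses the parity function, the standard example of a dependence that no proper subset of the variables reveals. Number the cases $t=0,\ldots,N-1$. In case $t$, let $Y_0,\ldots,Y_{d-1}$ be the $d$ lowest binary digits of $t$, starting from the least significant, and let

$$X=Y_0+\cdots+Y_{d-1}\pmod2.$$

Put $P=\{Y_0,\ldots,Y_{d-1}\}$. Since $P$ determines $X$, we have $MDL(X|P)=c\,2^d$.

Consider a proper subset $T$ of $P$, with $|T|=k$, and fix an instantiation of $T$. Among the cases matching it, suppose that $a$ have $X=0$ and $b$ have $X=1$. We claim that $|a-b|\le1$. The argument is the familiar pairing for partial sums of the Thue–Morse sequence.

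Let $i$ be the least index with $Y_i\notin T$. Pair each matching nonnegative integer $t$ whose digit $i$ is 0 with $t+2^i$. This partitions the matching integers into pairs, each with opposite values of $X$. All matching integers are congruent modulo $2^i$, so the members of a pair are consecutive among them. The restriction $t<N$ therefore splits at most one pair, which proves the claim.

Let $m=a+b$. Since $N\ge2^d$, we have $m\ge2^{d-k}\ge2$. So either $a=b$, or $|a-b|=1$ and $m\ge3$. By $\log u\le(u-1)\log e$, the contribution of this instantiation to $H(X|T)$ is

$$m-a\log\frac{2a}{m}-b\log\frac{2b}{m}\;\ge\;m-\frac{(a-b)^2}{m}\log e\;\ge\;m-\frac{\log e}{3}\;>\;m-\frac12.$$

Summing over the $2^k$ instantiations yields

$$H(X|T)>N-2^{k-1}. \tag{9}$$

For $k=0$, the claim gives $MDL(X|\emptyset)=B+c$. For $1\le k<d$, (9) and $c\ge1$ give

$$MDL(X|T)>N+\big(c-\tfrac12\big)2^k\ge N+2c-1\ge B+c.$$

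By (8), $P$ is thus the unique best parent set for $X$. Under the ordering $Y_0<\cdots<Y_{d-1}<X$, every optimal network gives $X$ all $d$ parents.

Suppose next that no ordering is imposed, and that some optimal network has no parent set of size $d$. Assume that $X$ is a parent of some $Y_i$, whose other parents form a set $T$ of size $k$. Then $k\le d-2$, so (9) applies to $T\cup\{Y_i\}$. Also $H(X|T)\le N$, since $X$ is binary. By the chain rule for entropy, deleting the edge $X\to Y_i$ raises the entropy term by

$$H(Y_i|T)-H(Y_i|T\cup\{X\})=H(X|T)-H(X|T\cup\{Y_i\})<2^k.$$

The deletion lowers the penalty by $c\,2^k\ge2^k$, which contradicts optimality. Hence $X$ has no children. Replacing its parent set by $P$ then creates no cycle and lowers the score, which is again a contradiction.

The value $d=1$ satisfies (7), because $c<0.9N<B$. Taking the largest $d$ that satisfies (7), we obtain the exact maximum.

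**Theorem 2** *Let $N\ge4$, and let $B$ be given by (6). Over all databases of $N$ cases, the maximum size of a parent set in an optimal network is*

$$M(N)=\Big\lfloor\log\Big(1+\frac{2B}{\log N}\Big)\Big\rfloor.$$

*There is a database of binary variables on which every optimal network has a parent set of this size. In particular, Theorem 1 is sharp for every even $N\ge4$.*

It remains to compare $M(N)$ with (1). We have $M(N)>D$ exactly when some integer $d$ satisfies

$$\frac{2N}{\log N}<2^d\le1+\frac{2B}{\log N}. \tag{10}$$

The function $2x/\log x$ equals 8 at $x=16$ and is unbounded. For $x\ge16$, its derivative $\frac{2}{\log x}(1-\frac1{\ln x})$ lies strictly between $\frac1{\log x}$ and $\frac12$. So $L$ grows by less than 1 from one even $N\ge16$ to the next. For every $d\ge4$, some even $N$ therefore has $2^d-1<L<2^d$, and this $N$ satisfies (10).

On the other hand, (10) confines $L$ to an interval of length 1. By the lower bound on the derivative, each $d$ accounts for only $O(\log x)$ sample sizes up to $x$. Only $O(\log x)$ values of $d$ can occur for these sample sizes.

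**Corollary 1** *For a given $N\ge4$, the bound (1) holds for all databases if and only if no integer $d$ satisfies (10). It fails for infinitely many $N$, but for only $O(\log^2x)$ values $N\le x$, and it fails by exactly one parent.*

## 6 Numerical Results

Table 1 gives the scores for the database of Section 5 with $N=14$ and $d=3$. The best parent set has three variables, whereas $D=\lfloor\log7.35\ldots\rfloor=2$. The decisive comparison, with the empty set, is $8c<14+c$, which is equivalent to $14<16$. The same database refutes (1) when both logarithms are natural, since $\lfloor\ln(28/\ln14)\rfloor=2$.

Table 1: Local scores of $X$ for $N=14$, to two decimals.

| Parent set | Entropy term | Penalty term | Score |
|---|---|---|---|
| $\emptyset$ | 14.00 | 1.90 | 15.90 |
| $\{Y_0\}$ | 13.79 | 3.81 | 17.60 |
| $\{Y_1\}$ or $\{Y_2\}$ | 14.00 | 3.81 | 17.81 |
| $\{Y_0,Y_1\}$ or $\{Y_0,Y_2\}$ | 13.51 | 7.61 | 21.12 |
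| $\{Y_1,Y_2\}$ | 14.00 | 7.61 | 21.61 |
| $\{Y_0,Y_1,Y_2\}$ | 0 | 15.23 | **15.23** |

Table 2 lists the solutions of (10) in the range $4\le N\le1000$. At all other sample sizes in this range, (1) is correct.

Table 2: Sample sizes at which (1) fails.

| $N$ | 14–15 | 40–43 | 104–108 | 252–255 | 584–588 |
|---|---|---|---|---|---|
| $D$ | 2 | 3 | 4 | 5 | 6 |
| $M(N)$ | 3 | 4 | 5 | 6 | 7 |

Two sample sizes lie outside Theorem 2. For $N=2$, Theorem 1 gives (1). For $N=3$ we have $D=1$, and (1) fails on the database of Section 5 with $d=2$ and the ordering $Y_0<Y_1<X$. There the scores of $X$ with zero, one and two parents are 3.55, 3.58 and 3.17.

## 7 Conclusion

We derived the bound on MDL-optimal parent sets directly from the definition of the score, in the two displayed lines (4) and (5). The summand 1 that appears in the result cannot be dropped. An exact learner that limits parent sets by (1) in base 2 can miss the optimum. The limit in Theorem 1 is always safe, and the limit in Theorem 2 is the smallest safe one that depends on $N$ alone.

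Our extremal databases have only binary variables. It would be interesting to find the exact maximum when the numbers of states, or the marginal entropies, are prescribed. This would show how close the variable-specific bounds of [de Campos et al., 2018] are to being sharp.
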